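# Necessary and Sufficient Conditions for Unique Low-Rank Decomposition of Multidimensional Arrays Beyond Kruskal's Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu and Sidiropoulos showed that a unique F-component decomposition of an N-way array requires every leave-one-out Khatri–Rao product of its factor matrices to have full column rank. This tests the diagonal blocks of the Fisher information matrix. We show that, in two ranges extending beyond Kruskal's bound, uniqueness requires the entire matrix to be nonsingular, and that this is also sufficient. Both ranges assume k-ranks of at least two. The first reaches one unit below Kruskal's bound, provided that the modes can be split into three groups, none close to full column rank. For three-way arrays with k-ranks at most F − 2, it cannot be extended by another unit. The second reaches ⌊N₂/2⌋ units below the bound, where N₂ is the number of factor matrices of k-rank two. In both ranges, uniqueness fails exactly when some components can be interpolated by polynomials of low degree. Absence of such an interpolation is necessary for uniqueness in all cases.**

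***Index Terms*—Cramér–Rao bound, identifiability, k-rank, PARAFAC, Vandermonde structure.**

## I. Introduction

Uniqueness is the main reason for preferring a multiway model to a matrix factorization. Kruskal's condition [1], extended to $N$ dimensions in [2], guarantees it. Lovitz and Petrov [3] weakened this sufficient condition, and Derksen [4] showed that Kruskal's numerical bound cannot be lowered without exceptions.

Less is known about necessity. Liu and Sidiropoulos [5] gave a simple test based on Khatri–Rao products. For three-way arrays, Domanov and De Lathauwer [6] strengthened it to their condition (U₂): the matrices $\mathbf a_f\mathbf b_f^T$ must be independent and span no further rank-one matrix, and likewise for the other two pairs of modes. This is not a linear test, and it misses the examples of [4]. Conditions that are both necessary and sufficient are available for three-way arrays with at most four components [7], [8], or with a factor matrix of full column rank [9].

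The Cramér–Rao bound (CRB) suggests a stronger test. It is pointed out in [5] that uniqueness and a finite CRB are logically independent in general estimation problems. Their relation for low-rank arrays was left open in [10].

The first contribution of this paper is a necessary condition, valid for all factor matrices, that extends the obstruction behind [4]. The second, and main, contribution is that this condition, uniqueness, and finiteness of the CRB are equivalent in two ranges beyond Kruskal's bound. Outside these ranges we make no claim of equivalence, and we show that it can fail.

The closest results we know of are the following. Angelini, Chiantini, and Vannieuwenhoven [11] used a tangent-space test to go one step past Kruskal's bound for symmetric fourth-order arrays. Mirandola and Zémor [12] characterized pairs of maximum distance separable codes with the smallest possible product. Our setting differs from [12] in that nothing is assumed about the position of the competing decomposition.

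Section II introduces the model. Section III states the results, and Section IV illustrates them. Conclusions are drawn in Section V. The proof of the main theorem is deferred to the Appendices.

The following notation is used.

- $\odot$ is the Khatri–Rao product, and $\otimes$ is the outer product.
- Vectors in $\mathbb C^S$ are multiplied entrywise. For subspaces, $UV$ is the span of all products.
- $V^\perp$ is the orthogonal complement for the bilinear form $\sum_f u_fv_f$.
- Given distinct *nodes* $t=(t_f)_{f\in S}$, $P_d\subseteq\mathbb C^S$ consists of the values of the polynomials of degree at most $d$.

## II. Multidimensional Low-Rank Modeling

Let $N\ge3$ and $F\ge 2$, and consider the complex array

$$\underline{\mathbf X}=\sum_{f=1}^F x_f,\qquad x_f=\mathbf a_f^{(1)}\otimes\cdots\otimes\mathbf a_f^{(N)}\ne0. \tag{1}$$

The factor matrix $\mathbf A^{(n)}$ has columns $\mathbf a_f^{(n)}$. Its k-rank $k_n$ is the largest $k$ such that every $k$ columns are independent.

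### A. Uniqueness

The decomposition (1) is *unique* if every expression of $\underline{\mathbf X}$ as a sum of at most $F$ rank-one arrays has the same terms.

*Theorem 1 ([1], [2]):* If $\sum_nk_n\ge2F+N-1$, then (1) is unique.

*Theorem 2 ([5, Theorem 2]):* If (1) is unique, then the Khatri–Rao product of any $N-1$ factor matrices has rank $F$.

We also use the following inequality from [2], valid for matrices with $F$ nonzero columns:

$$k_{\mathbf A\odot\mathbf B}\ge\min(k_{\mathbf A}+k_{\mathbf B}-1,F).\tag{2}$$

### B. Finite CRB

Suppose that (1) is observed in white Gaussian noise. Remove the scale ambiguity by fixing one nonzero entry in each column of $N-1$ factor matrices. Unlike [5], we fix nothing in the last matrix, because the permutation ambiguity is discrete.

The Fisher information matrix (FIM) is proportional to $\mathbf J^H\mathbf J$, where $\mathbf J$ is the Jacobian of (1). The CRB is *finite* if this matrix is nonsingular. It is infinite exactly when there is a relation

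$$\sum_f v_f=0,\qquad v_f=\sum_n\mathbf a_f^{(1)}\otimes\cdots\otimes\dot{\mathbf a}_f^{(n)}\otimes\cdots\otimes\mathbf a_f^{(N)},\tag{3}$$

in which not all $v_f$ vanish. The condition of Theorem 2 excludes only those relations in which a single factor matrix is varied.

### C. Vandermonde Structure

A $k$-dimensional subspace of $\mathbb C^S$ is *maximum distance separable* (MDS) if every $k$ columns of a generator matrix are independent. It is *generalized Vandermonde* (GV) if it equals $gP_{k-1}$ for some $g$ without zero entries. These are the generalized Reed–Solomon codes, and a Möbius transformation of the nodes does not change the class.

The complement of an MDS space is MDS. With $s=|S|$ and $\pi(z)=\prod_{f\in S}(z-t_f)$, Lagrange interpolation gives

$$P_d^\perp=\pi'(t)^{-1}P_{s-2-d}.\tag{4}$$

Hence the complement of a GV space is GV with the same nodes.

## III. Necessary Uniqueness Conditions

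*Definition 1:* A *short interpolation* of (1) consists of a set $S$ of $s\ge2$ components, distinct nodes $t_f$ for $f\in S$, and vector polynomials $\mathbf p_1,\dots,\mathbf p_N$ such that:

- $\mathbf p_n(t_f)$ is a multiple, possibly zero, of $\mathbf a_f^{(n)}$;
- $x(z)=\mathbf p_1(z)\otimes\cdots\otimes\mathbf p_N(z)$ has at most a simple zero at each node;
- $\sum_n\deg\mathbf p_n\le2s-2$.

*Theorem 3:* If (1) has a short interpolation, then it is not unique and its CRB is infinite.

*Proof:* Let $S_1$ be the set of $f\in S$ with $x(t_f)=0$, and let $S_0=S\setminus S_1$. Put $\tilde x(z)=x(z)/\prod_{f\in S_1}(z-t_f)$. Its degree is at most $L=2|S_0|+|S_1|-2$.

For $f\in S_0$, we have $x_f=w_f^0\tilde x(t_f)$ with $w_f^0\neq0$. For $f\in S_1$, the nonzero rank-one array $\tilde x(t_f)$ agrees with $x_f$, up to scale, in all modes but at most one. Thus $x_f+\lambda\tilde x(t_f)$ has rank one for small $\lambda$.

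Map the $L+2$ variables $(w_f,u_f)_{f\in S_0}$ and $(\lambda_f)_{f\in S_1}$ to the functional

$$q\mapsto\sum_{f\in S_0}w_fq(u_f)+\sum_{f\in S_1}\lambda_fq(t_f)$$

on polynomials of degree at most $L$. By Hermite interpolation, the derivative at $(w^0,t,0)$ is onto. It remains onto when any one $u_f$ or $\lambda_f$ is held fixed. The fiber through this point is therefore a smooth curve along which every $u_f$ and every $\lambda_f$ varies.

Along this curve, the terms $w_f\tilde x(u_f)$ and $x_f+\lambda_f\tilde x(t_f)$ have constant sum $\sum_{f\in S}x_f$. They are not all constant, unless $S_1$ is empty and $\tilde x$ has constant direction. In that case the $x_f$, $f\in S$, are proportional, and weight can be shifted between them.

We thus have a nonconstant continuous family of decompositions through (1). This excludes uniqueness. It also excludes an injective Jacobian. ∎

The case without zeros is essentially the construction of [4]. The main result says that, in two ranges, there is no other way for uniqueness to fail.

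*Theorem 4:* Let $k_n\ge2$ for all $n$, and let $N_2$ be the number of modes with $k_n=2$. Assume one of the following.

1) $\sum_nk_n\ge2F+N-2$, and the modes can be partitioned into three nonempty groups $G$, each satisfying $\sum_{n\in G}(k_n-1)\le F-3$.
2) $\sum_nk_n\ge2F+N-1-\lfloor N_2/2\rfloor$.

Then the following statements are equivalent.

a) The decomposition (1) is unique.

b) The CRB is finite.

c) There is no short interpolation.

*Proof:* By Theorem 3, each of a) and b) implies c). Appendices A–C construct a short interpolation whenever a) or b) fails. ∎

Under condition 1), the proof identifies the exceptions completely. We record the three-way case.

*Corollary 1:* Let $N=3$, $k_1+k_2+k_3=2F+1$, and $k_n\le F-2$ for all $n$. Then (1) fails to be unique if and only if, for each $n$, the row space of $\mathbf A^{(n)}$ is GV of dimension $k_n$, with the same nodes for all three modes.

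*Corollary 2:* Suppose that no factor matrix has two proportional columns, and that $2F\le N+\lfloor N/2\rfloor+1$. Then (1) is unique if and only if its CRB is finite.

Corollary 2 follows from condition 2), because $\sum_n(k_n-1)\ge 2N-N_2$.

*Remark 1:* Statement b) is a single rank test, on a matrix of order less than $F$ times the sum of the array dimensions. Verifying the hypotheses of Theorem 4 generally requires k-ranks, as does Theorem 1. Corollary 2 requires only pairwise comparisons of columns.

*Remark 2:* For real factor matrices, Theorem 4 also holds with uniqueness understood over $\mathbb R$. The nodes found in the Appendices are determined by real cross-ratios, so the nodes, the polynomials, and the curve in Theorem 3 can all be taken real.

## IV. Discussion and Illustration

When all k-ranks equal two, Theorem 1 covers $F\le(N+1)/2$, whereas Corollary 2 decides uniqueness up to about $3N/4$. For nine modes, the limit moves from five components to seven.

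The new test is strictly stronger than the earlier ones within the range of Corollary 1. There, $k_i+k_j\ge F+3$ for every pair of modes. Hence the condition of Theorem 2 and condition (U₂) always hold [6], including for the nonunique GV models.

Some restrictions are unavoidable.

*Lowering the sum of k-ranks.* A generic $4\times4\times4$ array of rank six has exactly two decompositions [13]. Since their number is finite, the generic CRB is finite. Here $k_n=F-2$ and $\sum_nk_n=2F$, so the bound in condition 1) is sharp for $N=3$. A generic $2\times2\times2\times2\times2$ array of rank five also has exactly two decompositions [14]. Corollary 2 therefore cannot be extended to $F=N$.

*Allowing full column rank.* Let $\mathbf u=(1,2,3)^T$ and $\mathbf v=(2,3,4)^T$, and take

$$\mathbf A=[\mathbf I_3,\mathbf 1,\mathbf u],\qquad\mathbf B=[\mathbf I_3,\mathbf 1,\mathbf v],\qquad\mathbf C=\mathbf I_5 .$$

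The k-ranks are $3,3,5$, with sum $2F+1$. For $\mathbf M=\sum_fd_f\mathbf a_f\mathbf b_f^T$, direct calculation gives

$$m_{12}m_{23}m_{31}-m_{21}m_{32}m_{13}=2d_4d_5^2 .$$

If $\mathbf M$ has rank at most one, then $d_4d_5=0$. If one of $d_4,d_5$ is nonzero, the off-diagonal entries determine the diagonal and force $d_1=d_2=d_3=0$. Otherwise $\mathbf M$ is diagonal. So at most one $d_f$ is nonzero, and the decomposition is unique [9].

On the other hand, $u_1v_2+u_2v_3+u_3v_1=u_2v_1+u_3v_2+u_1v_3$. Hence there are $\boldsymbol\alpha,\boldsymbol\beta$ for which $\mathbf u\mathbf v^T-\boldsymbol\alpha\mathbf 1^T-\mathbf 1\boldsymbol\beta^T$ is diagonal. Taking the outer product of this identity with $\mathbf c_4$ gives a nontrivial relation (3). This model is unique and has an infinite CRB.

## V. Conclusion

In the two ranges of Theorem 4, the Khatri–Rao test of [5] can be replaced by nonsingularity of the whole FIM, which is both necessary and sufficient. Two questions remain open. Corollary 1 does not treat k-rank $F-1$, and we do not know the best bound in Corollary 2 between about $3N/4$ and $N-1$.

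## Appendix A: A Rank Inequality

For a set $G$ of modes and a set $S$ of components, let $r_G$ be the rank of $\bigodot_{n\in G}\mathbf A^{(n)}$ restricted to the columns in $S$.

*Lemma 1:* If (1) is not unique, or its CRB is infinite, then there is a set $S$ of $s\ge2$ components such that every partition of the modes satisfies

$$\sum_G(r_G-1)\le2s-2.\tag{5}$$

For a second decomposition, this follows from the splitting theorem of [3]. The proof below also covers (3). It adapts the linear Dyson transform used in [12] and [15].

*Proof:* We construct an algebra $R$, a nonzero functional $\omega$ on $R$, and subspaces $V_n\subseteq R$.

Suppose first that there is a second decomposition. Cancel common terms, and partition the remaining signed terms into minimal sets with sum zero. Some set $Z$ contains $s$ terms of (1), indexed by $S$, and at most $s$ other terms. We have $s\ge2$, since common terms were canceled. Let $R=\mathbb C^Z$, let $\omega$ be the signed sum of the coordinates, and let $V_n$ be the row space of the mode-$n$ factors of the terms in $Z$.

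Suppose instead that (3) holds. Choose a relation with minimal support $S$, so that $s\ge2$. Let $R=(\mathbb C[\epsilon]/(\epsilon^2))^S$, and let $\omega$ sum the coefficients of $\epsilon$. Let $V_n$ consist of the elements $(\alpha(\mathbf a_f^{(n)})+\epsilon\,\alpha(\dot{\mathbf a}_f^{(n)}))_{f\in S}$, for all linear functionals $\alpha$.

In both cases, $\dim R\le2s$, each $V_n$ contains a unit, and $\omega(V_1\cdots V_N)=0$. By minimality, no idempotent $e\ne0,1$ satisfies $\omega(eV_1\cdots V_N)=0$. Consequently, no such $e$ maps a partial product $V_G=\prod_{n\in G}V_n$ into itself. The natural map $R\to\mathbb C^S$ sends $V_G$ onto a space of dimension $r_G$.

Let $A=V_G$ and $B=V_H$, with $G$ and $H$ disjoint. We claim that

$$\dim AB\ge\dim B+r_G-1.\tag{6}$$

Choose a unit $a\in A$ and a subspace $A'\subseteq A$ that contains $a$, has dimension $r_G$, and injects into $\mathbb C^S$. Start from $(A_0,B_0)=(a^{-1}A',aB)$. Whenever a unit $b\in B_i$ has $bA_i\not\subseteq B_i$, put

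$$A_{i+1}=A_i\cap b^{-1}B_i,\qquad B_{i+1}=B_i+bA_i.$$

This preserves the sum of the dimensions and the properties $1\in A_i$ and $A_iB_i\subseteq AB$. It strictly shrinks $A_i$. Since units span $B_i$, the process ends at a pair with

$$A_*B_*\subseteq B_*,\qquad aB\subseteq B_*\subseteq AB.$$

If $\dim A_*=1$, then (6) follows. Otherwise, $A_*$ contains an element that is nonconstant in $\mathbb C^S$. A polynomial in that element is an idempotent $e\ne0,1$, and $eaB\subseteq AB$.

Suppose this happens for every unit $a\in A$. There are finitely many idempotents, and for each of them the condition on $a$ is linear. One $e$ then works for all $a\in A$, so $eAB\subseteq AB$, a contradiction. This proves (6).

Apply (6) successively to the groups $G_1,G_2,\dots$ of a partition. The full product lies in $\ker\omega$, so

$$\dim V_{G_1}-1+\sum_{i\ge2}(r_{G_i}-1)\le\dim R-2.\tag{7}$$

This implies (5). ∎

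## Appendix B: Proof of Theorem 4 Under Condition 1)

### A. Reduction to Three Modes

Assume that a) or b) fails, and take $S$ from Lemma 1. The function

$$s\mapsto\sum_n(\min(k_n,s)-1)-(2s-2)$$

is concave, positive at $s=2$, and nonnegative at $s=F$. By (5), we must have $s=F$ and $\sum_n(k_n-1)=2F-2$.

Merge the modes into the three given groups. By (2), equality holds in (7) for every order of the groups. It follows that $\dim R=2F$. It also follows that, for each group, $\dim V_G$, $r_G$, and the k-rank of its Khatri–Rao product all equal $1+\sum_{n\in G}(k_n-1)$.

In particular, the merged factors of the second decomposition, or their derivatives in (3), lie in the spans of the merged factors of (1). A second decomposition has exactly $F$ terms, none shared with (1).

Choose bases of these spans, and now write $k_1,k_2,k_3$ for their dimensions. We obtain $k_i\times F$ matrices $\mathbf A,\mathbf B,\mathbf C$ with MDS row spaces $U,V,W$, where

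$$k_1+k_2+k_3=2F+1,\qquad k_i\le F-2.$$

Put $m_i=F-k_i+1\ge3$. Then

$$m_1+m_2+m_3=F+2,\qquad m_1=k_2+k_3-F\le\min(k_2,k_3)-2,$$

and symmetrically in the other modes. We will show that $U,V,W$ are GV with common nodes.

We use the following invariant. Let $Q=(f,g,i,j)$ be four distinct indices, and let $P$ be a set of $k_2-2$ other indices. Let $\beta_i\ne0$ annihilate the columns of $\mathbf B$ in $P\cup\{i\}$, and define $\beta_j$ likewise. Put

$$\chi_{\mathbf B}(Q|P)=\frac{\beta_i(\mathbf b_f)\,\beta_j(\mathbf b_g)}{\beta_i(\mathbf b_g)\,\beta_j(\mathbf b_f)}.$$

This is the cross-ratio of the four columns after projection from those in $P$. For a GV space it is the cross-ratio of the four nodes. Thus a GV space of dimension between $2$ and $F-2$ determines its nodes up to a Möbius transformation.

### B. The Case of a Second Decomposition

Let $\mathbf A',\mathbf B',\mathbf C'$ be the second set of factors. For a functional $\alpha\neq0$ on the first mode, let $\mathbf T(\alpha)=\sum_f\alpha(\mathbf a_f)\mathbf b_f\mathbf c_f^T$. Let $w\ge m_1$ be the number of nonzero $\alpha(\mathbf a_f)$. Sylvester's inequality gives

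$$\operatorname{rank}\mathbf T(\alpha)\ge\min(w,\,k_2,\,k_3,\,m_1+F-w)\ge m_1.\tag{8}$$

Hence $\alpha$ annihilates at most $k_1-1$ columns of $\mathbf A'$. So $\mathbf A'$ has k-rank $k_1$, and similarly $\mathbf B'$ and $\mathbf C'$ have k-ranks $k_2$ and $k_3$.

*Step 1: In each mode, a hyperplane spanned by primed columns contains no unprimed column.*

Suppose that $\alpha$ defines a counterexample. Then $\mathbf T(\alpha)$ has rank $m_1$ and $w<F$, so (8) forces $w=m_1$. Let $H$ and $H'$ index the unprimed and primed columns annihilated by $\alpha$. Both have size $h=k_1-1$.

The $\mathbf b_f$ outside $H$ and the $\mathbf b'_f$ outside $H'$ span the column space $B_0$ of $\mathbf T(\alpha)$. The corresponding third factors span its row space $C_0$. Reducing the second mode modulo $B_0$ gives

$$\sum_{f\in H}\mathbf a_f\otimes\bar{\mathbf b}_f\otimes\mathbf c_f=\sum_{f\in H'}\mathbf a'_f\otimes\bar{\mathbf b}'_f\otimes\mathbf c'_f.$$

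The k-ranks on the left are $h$, $F-k_3$, and $\min(k_3,h)$. Their sum is at least $2h+2$. By Theorem 1, we may relabel and rescale so that $H'=H$, $\mathbf a'_f=\mathbf a_f$, and $\mathbf c'_f=\mathbf c_f$ for $f\in H$.

No $\mathbf c_f$ with $f\in H$ lies in $C_0$. Choose a functional $\gamma$ that vanishes on $C_0$ and on none of these vectors. Applying it to the two original decompositions gives

$$\sum_{f\in H}\gamma(\mathbf c_f)\,\mathbf a_f\otimes(\mathbf b_f-\mathbf b'_f)=0.$$

These $\mathbf a_f$ are independent, so the decompositions share a term. This is a contradiction.

*Step 2: Construction of the nodes.*

Consider the two-dimensional space of functionals annihilating $k_1-2$ fixed columns of $\mathbf A'$. The other $m_1+1$ columns single out pairwise nonproportional members $\alpha_0,\dots,\alpha_{m_1}$. By Step 1, none of these annihilates a column of $\mathbf A$.

Any member not proportional to one of them has $\operatorname{rank}\mathbf T(\alpha)=m_1+1$. By (8), it has $w\in\{m_1+1,F-1,F\}$. If $w=m_1+1$, then some $m_1+1$ columns of $\mathbf B$ have the same span as $m_1+1$ columns of $\mathbf B'$. This contradicts Step 1 in the second mode.

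Every nonzero member therefore annihilates at most one column of $\mathbf A$. Choose a generic basis $\alpha_*,\alpha_{**}$ of the space, and put

$$g_f=\alpha_*(\mathbf a_f),\qquad t_f=\alpha_{**}(\mathbf a_f)/g_f.$$

The $t_f$ are distinct. After scaling, $\alpha_i(\mathbf a_f)=g_f(t_f-\tau_i)\ne0$, with distinct $\tau_i$.

*Step 3: The spaces are GV.*

We have

$$m_1=\operatorname{rank}\mathbf T(\alpha_i)=k_2-\dim\big(g(t-\tau_i)V\cap W^\perp\big).$$

Since $k_2-m_1=\dim W^\perp$, it follows that $W^\perp\subseteq g(t-\tau_i)V$ for every $i$. Partial fractions now give

$$W^\perp P_{m_1}\subseteq g\prod_i(t-\tau_i)\,V.\tag{9}$$

A subspace invariant under multiplication by $t$ is spanned by coordinate vectors. The space $W^\perp$ has full support, and the right side of (9) is a proper subspace. Thus each of the $m_1$ steps from $W^\perp P_d$ to $W^\perp P_{d+1}$ increases the dimension. Comparing dimensions, each step increases it by exactly one, and (9) is an equality.

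Now let $M$ be any nonzero subspace containing no coordinate vector, with $\dim(M+tM)\le\dim M+1$. Then $M=g'P_{\dim M-1}$ for some $g'$. This is clear in dimension one. In higher dimension, $M_1=\{v\in M:tv\in M\}$ has codimension one in $M$ and satisfies $M_1+tM_1=M$, so induction applies.

Taking $M=W^\perp$, and using (4) and (9), we find that $V$ and $W$ are GV with nodes $t$. The same argument starting from the second mode shows that $U$ and $W$ are GV with common nodes. Since $W$ determines its nodes, all three agree.

### C. The Case of an Infinite CRB

Here we contract (3) with functionals having many prescribed zeros, in the spirit of Segre's lemma of tangents. A component annihilated in two modes contributes nothing.

We also use a simple graph fact. If $a+b$ is less than the size of a set, the bipartite graph joining disjoint $a$-subsets and $b$-subsets is connected. Indeed, two $a$-subsets differing by one exchange have a common neighbor.

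*Step 1: Nonvanishing.*

For a set $E_1$ of $m_1$ indices, let $\alpha_{E_1}\neq0$ annihilate the columns of $\mathbf A$ outside $E_1$. Define $\beta_{E_2}$ and $\gamma_{E_3}$ likewise. We claim that

$$\alpha_{E_1}(\dot{\mathbf a}_f)\ne0\quad\text{whenever } f\notin E_1,\tag{10}$$

and similarly in the other modes.

Let $E_1$ and $E_3$ be disjoint, with $f\in E_3$ and $g\in E_1$. Let $E_2$ consist of $f$, $g$, and all indices outside $E_1\cup E_3$. Contracting (3) with $\alpha_{E_1}\otimes\beta_{E_2}\otimes\gamma_{E_3}$ leaves only the terms $f$ and $g$. It shows that

$$\alpha_{E_1}(\dot{\mathbf a}_f)=0\iff\gamma_{E_3}(\dot{\mathbf c}_g)=0.$$

Any two indices outside $E_1$ lie in a common such $E_3$. Thus vanishing depends only on $E_1$, not on $f$, and the same holds for $E_3$. Since $m_1+m_3<F$, connectivity applies. Repeating with another pair of modes, we see that either all these quantities vanish, in all three modes, or none does.

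If all vanish, then $\dot{\mathbf a}_f$ lies in every hyperplane spanned by $\mathbf a_f$ and other columns of $\mathbf A$. It is therefore a multiple of $\mathbf a_f$, and likewise in the other modes. Then (3) is a linear dependence among the $x_f$, which (2) excludes. This proves (10).

*Step 2: The cross-ratios are constant.*

Fix $Q=(f,g,i,j)$. Let $P'$ and $P''$ have sizes $k_2-2$ and $k_3-2$, and let their union be the complement of $Q$. Their intersection $E_1$ has size $m_1$.

Define $\beta_i,\beta_j$ from $P'$, and $\gamma_i,\gamma_j$ from $P''$, as in the definition of $\chi$. With $\alpha=\alpha_{E_1}$, contraction of (3) gives

$$\alpha(\dot{\mathbf a}_f)\beta_i(\mathbf b_f)\gamma_j(\mathbf c_f)=-\alpha(\dot{\mathbf a}_g)\beta_i(\mathbf b_g)\gamma_j(\mathbf c_g).$$

Interchange $i$ and $j$, and divide the two identities, which is permitted by (10). The result is

$$\chi_{\mathbf B}(Q|P')=\chi_{\mathbf C}(Q|P'').$$

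Among the $F-4$ indices outside $Q$, the complements of $P'$ and $P''$ are arbitrary disjoint sets of fixed sizes, with total size $F-4-m_1$. By connectivity, both sides are independent of $P'$ and $P''$. By symmetry, all three matrices have the same cross-ratios $\chi(Q)$.

*Step 3: The spaces are GV.*

We first find nodes whose cross-ratios are $\chi$. If some $k_i=F-2$, that row space is the complement of a two-dimensional MDS space. It is therefore GV and supplies the nodes.

Otherwise, any five indices can be projected from a common set $P$. So $\chi$ is realized on each five-element set by five distinct points of the projective line. Fix distinct $t_1,t_2,t_3$, and define $t_f$ by $\chi(1,2,3,f)$.

We show that the $t_f$ realize $\chi(Q)$, by induction on the number of indices of $Q$ outside $\{1,2,3\}$. If there are at least two such indices, add an element of $\{1,2,3\}\setminus Q$ to $Q$. Deleting either of the two gives a quadruple covered by induction. These two quadruples share three indices, so they determine the five-point configuration. This completes the induction and shows that the nodes are distinct. A Möbius transformation makes them all finite.

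Finally, put a generator matrix of $U$, $V$, or $W$ in the form $[\mathbf I,\mathbf M]$. The ratios $M_{gi}M_{fj}/(M_{fi}M_{gj})$ are values of $\chi$, and they determine $\mathbf M$ up to row and column scaling. The Vandermonde matrix with nodes $t$ has the same values of $\chi$. Thus all three spaces are GV with nodes $t$.

### D. Return to N Modes

We use the following theorem of [12]. If two MDS spaces in $\mathbb C^F$ have dimensions $k,k'\ge2$, and their product has dimension $k+k'-1\le F-2$, then both are GV with common nodes.

Split a group with several modes into one mode and the rest. By (2) and equality in (5), the two row spaces satisfy these hypotheses. Their common nodes are those of their product.

Hence every original factor matrix has a GV row space with nodes $t$. Its columns are nonzero multiples of the values of a vector polynomial of degree $k_n-1$, with the original meaning of $k_n$. These degrees sum to $2F-2$, so they form a short interpolation. Together with Theorem 3, this also proves Corollary 1. ∎

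## Appendix C: Proof of Theorem 4 Under Condition 2)

Assume that a) or b) fails, and take $S$ from Lemma 1. Put $\kappa_n=\min(k_n,s)$ and $\nu=\lfloor N_2/2\rfloor$. The inequality

$$\sum_n(\kappa_n-1)+\nu\ge2s-1\tag{11}$$

holds at $s=2$ and at $s=F$, and hence in between by concavity.

Define the *gain* of a partition as $\sum_G(r_G-1)-\sum_n(\kappa_n-1)$. By (5) and (11), every partition has gain less than $\nu$. From now on, $V_n$ denotes the row space of $\mathbf A^{(n)}$ restricted to $S$.

*Step 1: Many modes share their nodes.*

Consider the modes with $k_n=2$. If $\dim V_n=2$, the columns define $s$ distinct points of the projective line. Put two such modes in the same class if their configurations differ by a Möbius transformation. A mode with $\dim V_n>2$ forms a class by itself.

Two modes from different classes provide a gain of at least one. If either has rank greater than two, keep them as separate groups. Otherwise, merge them. Their product has rank four, because a smaller rank would give a nonzero bilinear form vanishing at all $s$ pairs of points. An invertible form would define a Möbius transformation. A form of rank one vanishes at no more than two pairs, whereas inequivalence requires $s\ge4$.

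If no class had more than $\lceil N_2/2\rceil$ members, we could form $\nu$ disjoint pairs from different classes and obtain gain at least $\nu$. Hence some class $\mathcal C$ has $|\mathcal C|>\nu\ge1$. For suitable common nodes, its row spaces are $g_nP_1$.

*Step 2: The remaining modes have small total degree.*

For $n\notin\mathcal C$, let $d_n$ be the least $d$ with $V_nP_d=\mathbb C^S$. The dimension of $V_nP_d$ increases strictly up to $d=d_n$, since an invariant subspace with full support is all of $\mathbb C^S$.

The increments are nonincreasing, as in the theory of controllability indices. Indeed, multiplication by $t$ maps $V_nP_d/V_nP_{d-1}$ onto $V_nP_{d+1}/V_nP_d$. Therefore

$$\rho_n(d)=\dim V_nP_d-\kappa_n-d$$

is nonnegative, nondecreasing, and concave on $0\le d\le d_n$. Let $d_n^*$ be the first point at which it reaches its maximum $s-\kappa_n-d_n$. Then $\rho_n(d)\ge d$ for $d\le d_n^*$.

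Grouping mode $n$ with $d$ modes of $\mathcal C$ gives gain $\rho_n(d)$. If $\sum_nd_n^*\ge|\mathcal C|$, we could distribute all of $\mathcal C$ and obtain gain at least $|\mathcal C|>\nu$. This is impossible.

We can therefore give exactly $d_n^*$ modes of $\mathcal C$ to each $n\notin\mathcal C$, leaving the others as singletons. For this partition, (5) reads

$$|\mathcal C|+\sum_{n\notin\mathcal C}(s-1-d_n)\le2s-2.\tag{12}$$

*Step 3: Construction of the interpolation.*

For $n\in\mathcal C$, take $\mathbf p_n$ of degree one, nonzero at every node. For $n\notin\mathcal C$ with $d_n=0$, use Lagrange interpolation of degree at most $s-1$.

For $d_n\ge1$, choose $0\ne w\in(V_nP_{d_n-1})^\perp$. Every row of the matrix with columns $w_f\mathbf a_f^{(n)}$ is orthogonal to $P_{d_n-1}$. By (4), there is a nonzero vector polynomial of degree at most $s-1-d_n$ with

$$\mathbf p_n(t_f)=\pi'(t_f)\,w_f\,\mathbf a_f^{(n)}.$$

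By (12), the total degree is at most $2s-2$.

If the outer product has a multiple zero at some $t_f$, delete $f$ from $S$ and divide out two factors $z-t_f$ from the polynomials. This preserves the degree inequality and the interpolation conditions at the other nodes. The polynomials of $\mathcal C$ are unaffected, so the total degree stays at least two, and at least two components remain.

After all such deletions, we have a short interpolation. ∎
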